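# Incentive Compatibility Constraints and Exact Subgame Perfect Equilibria of Differential Games with Frequent Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study infinite horizon $N$-player differential games with bounded Lipschitz data and compact action sets. Actions are observed and revised every $h$ units of time, and the discount rate is fixed. We assume the Isaacs condition and a condition on the dynamics which is automatic for two players or additively separable dynamics. We show that there is a least credible outside option $D^*$, and that the payoffs of the plans which are incentive compatible for $D^*$ are the limits of approximate subgame perfect payoffs. The main result concerns exact equilibria. Consider a separable game whose action sets have no isolated points, with either dissipative dynamics, or at least three players and an unrestricted state. After a continuous perturbation which is generic in the sense of Baire, pure subgame perfect equilibria exist for all small $h$, and their payoff sets converge to the incentive compatible set at almost every initial state. For certain one parameter families, which may be smooth or have finite action sets, convergence at a given state holds for all but countably many parameter values. In a resource game we compute $D^*$ and find that it differs from both the minmax value and the value of reversion to noncooperative play.

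**Key words:** Differential Games, Subgame Perfect Equilibrium, Incentive Compatibility Constraints, Folk Theorem, Viscosity Solutions, Second Best.

**Classifications:** (JEL) C61, C73; (AMS) 49N70, 49L25, 91A23.

## 1 Introduction

In this paper we ask which payoffs can be sustained by subgame perfect equilibria of a differential game when the players react quickly but are not especially patient.

[Barucci, Gozzi and Święch, 1998] developed dynamic programming for control problems in which the continuation payoff must stay above an outside option $D$. One of their two motivations, following [Rustichini, 1992], was to find the efficient subgame perfect equilibria of games of resource extraction and capital accumulation. In their theory $D$ is a datum. To apply it to a game one has to know whether subgame perfection can be expressed by such a constraint, and for which $D$.

Two choices are customary. The first is the value of a particular equilibrium, to which the players revert after a deviation, as in [Benhabib and Radner, 1992]. In general this gives only some of the equilibria. The second is the minmax value. It characterizes the limits of approximate Nash equilibria ([Kononenko, 1976], [Tolwinski et al., 1986], [Buckdahn et al., 2004]), but the punishers may refuse to carry out the threat.

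We call a vector of outside options *credible* if it has two properties. Each component is a viscosity supersolution of the Isaacs equation of the corresponding player. Each component is also attained by a plan which respects the outside options of all the players. Under the assumptions of Section 2 there is a least credible vector $D^*$, and its incentive compatible plans give the limits of approximate subgame perfect payoffs (Theorem 4.5).

Exact equilibria are a different matter, because an arbitrarily small gain from deviating can unravel all cooperation (Section 6.2). Our main result, Theorem 5.3, says that this is exceptional. It covers separable games whose action sets have no isolated points, provided that either the dynamics are dissipative, or $N\ge3$ and the state space is $\mathbb R^n$. For a residual set of additive continuous perturbations, exact pure equilibria exist for all short periods, and at almost every state their payoffs converge to the set defined by $D^*$. No concavity, patience, randomization or continuity of $D^*$ is required.

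Genericity in the uniform topology says nothing about a given smooth game, so we also prove a one parameter version (Theorem 5.4). For instance, let a dissipative game be played alongside a prisoner's dilemma with stakes $\eta$. At each state, convergence holds for all but countably many $\eta>0$, and as $\eta\to0$ one recovers the set defined by $D^*$ in the original game.

The closest earlier works are the following.

- [Pęski and Wiseman, 2015] prove a folk theorem for short periods and a fixed discount rate when there are finitely many states. They allow imperfect monitoring, and they observe that the minmax must be replaced by an endogenous bound. In their model the state jumps rarely. Here every deviation can move it, possibly across a discontinuity of the punishment value.
- [Averboukh, 2015] treats two players, separable dynamics and a finite horizon. His conditions (S2)–(S4) are a set valued form of credibility. He shows that they can be satisfied and that they yield approximate Nash equilibria from every initial position. Theorem 4.5 is a subgame perfect counterpart of his result, with a converse. We use it to identify the limit of exact equilibria.

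Least fixed points of requirements also describe subgame perfection in games of perfect information ([Flesch and Predtetchinski, 2017], [Brice et al., 2021]). The folk theorems of [Fudenberg and Maskin, 1986] and [Dutta, 1995] concern patient players. We know of no earlier general limit theorem for exact equilibria with a continuously moving state and a fixed discount rate.

Our strategies combine the promised payoffs and penal codes of [Abreu, 1988] and [Abreu et al., 1990] with the extremal aiming of [Krasovskii and Subbotin, 1988]. The new step is Lemma 4.3. It finds one action profile which controls the distance from the incentive compatible set under compliance and under every unilateral deviation. When this distance contracts, errors do not accumulate over an infinite horizon, however often the players take turns in deviating.

Section 2 describes the problem. Section 3 proves a dynamic programming principle for limits of equilibria. Section 4 constructs equilibria and identifies $D^*$. Section 5 contains the results on exact equilibria, and Section 6 two examples.

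## 2 The Problem

There are $N\ge2$ players with discount rate $\rho>0$. Player $i$ has a nonempty compact metric space of actions $C_i$, and $C=C_1\times\dots\times C_N$. The state lies in $A\subset\mathbb R^n$ and obeys

$$\dot x(t)=f(x(t),c(t)). \tag{1}$$

The vector of flow payoffs is $u(x,c)\in\mathbb R^N$.

**Assumption 2.1**

*(i) $A$ is nonempty, closed and convex.*

*(ii) $f$ and $u$ are bounded and uniformly continuous on $A\times C$, and Lipschitz in $x$ with a constant $L$ independent of $c$.*

*(iii) For every constant control, the solutions of (1) starting in $A$ remain in $A$.*

Put $B=\sup|u|/\rho$ and

$$H_i(x,p)=\min_{c_{-i}}\max_{c_i}\{\langle p,f(x,c)\rangle+u_i(x,c)\}.$$

**Assumption 2.2** *For all $x\in A$ and $p\in\mathbb R^n$:*

*(i) the minimum and the maximum in each $H_i(x,p)$ can be interchanged;*

*(ii) there is $c\in C$ such that, for every $i$, $c_{-i}$ minimizes $c'_{-i}\mapsto\max_{a\in C_i}\langle p,f(x,a,c'_{-i})\rangle$.*

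From now on a *game* $\Gamma$ always satisfies Assumptions 2.1 and 2.2. It is *separable* if $(f,u)(x,c)=\sum_k(f^k,u^k)(x,c_k)$, with each term as in Assumption 2.1 (ii). Separability implies Assumption 2.2. Part (ii) also holds whenever $N=2$ or $f$ alone is separable. The game is *dissipative* if, for some $\kappa>0$,

$$\langle f(x,c)-f(y,c),x-y\rangle\le-\kappa|x-y|^2\qquad\forall x,y\in A,\ c\in C.$$

A stock which depreciates at a constant rate and is fed by the players' investments has this property.

**Equilibria.** Given $h>0$, the players choose actions simultaneously at times $0,h,2h,\dots$ and hold them for one period. A strategy is any function from finite sequences of past action profiles to actions. A profile of strategies is *$\varepsilon$-perfect* if after no history can a player raise his payoff, discounted to time $0$, by more than $\varepsilon$ (see [Fudenberg and Levine, 1983]). Let $P_h^\varepsilon(x)$ be the set of payoffs of such profiles from the initial state $x$. Then $P_h(x)=P_h^0(x)$ is the set of exact pure subgame perfect payoffs.

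**Plans.** A *plan* is a relaxed control, that is, a measurable map $t\mapsto\mu_t$ into the probability measures on $C$. We write $f(x,\mu_t)$ and $u(x,\mu_t)$ for the averages. A plan and an initial state $x$ determine a trajectory $x(\cdot)$ and the continuation payoffs

$$w(t)=\int_t^{+\infty}e^{-\rho(s-t)}u(x(s),\mu_s)\,ds,\qquad J(x,\mu)=w(0).$$

In the weak topology the plans form a compact metrizable space in which piecewise constant controls are dense. The pair $(x(\cdot),w(\cdot))$ depends continuously on $(x,\mu)$, locally uniformly in time (see [Warga, 1972]). In particular all trajectories remain in $A$.

Let $D:A\to\mathbb R^N$ be bounded, with lower semicontinuous components. We denote by $\mathcal I(x;D)$ the set of plans which, starting from $x$, satisfy

$$w_i(t)\ge D_i(x(t))\qquad\forall t\ge0,\quad i=1,\dots,N. \tag{2}$$

Set $G_D=\{(x,J(x,\mu)):x\in A,\ \mu\in\mathcal I(x;D)\}$. This set is closed, by compactness and lower semicontinuity. A tail of a plan satisfying (2) again satisfies (2), so $(x(t),w(t))\in G_D$ along such a plan.

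For $G\subset A\times\mathbb R^N$ we write $G(x)=\{w:(x,w)\in G\}$. Convergence of sets refers to the Hausdorff distance $d_H$.

**Definition 2.3** *A bounded $D$ with lower semicontinuous components is credible if, for every $i$:*

*(C1) $D_i$ is a supersolution, that is, $\rho D_i(x)\ge H_i(x,\nabla\varphi(x))$ whenever $\varphi\in C^1(\mathbb R^n)$ and $D_i-\varphi$ has a local minimum at $x$ relative to $A$;*

*(C2) for every $x\in A$ there is $\mu\in\mathcal I(x;D)$ with $J_i(x,\mu)=D_i(x)$.*

**Remark 2.4** A $C^1$ function with $\rho D_i\ge H_i(x,\nabla D_i)$ on $A$ satisfies (C1). Indeed, at a relative minimum of $D_i-\varphi$, the invariance of $A$ gives $\langle\nabla\varphi,f(x,c)\rangle\le\langle\nabla D_i,f(x,c)\rangle$ for all $c$. ∎

## 3 The Dynamic Programming Principle

In this section we show that limits of equilibria generate a credible $D$. To have equilibria to start from, we also use the *sequential version* of the game. In each of its periods the players move in the order $1,\dots,N$ and see the earlier moves. There we require $\varepsilon$-perfection at the beginning of each period.

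Let $\widehat G_k$ be the closure of the set of pairs $(x,w)$ such that $w$ is the payoff from $x$ of a $(1/k)$-perfect profile, in either version, with some $h\le1/k$. Put $\widehat G=\bigcap_k\widehat G_k$. On all these sets $|w|\le B$.

**Lemma 3.1** *For every $x\in A$ the set $\widehat G(x)$ is nonempty, and $\widehat G_k(x)\to\widehat G(x)$.*

**Proof.** Fix $h,\varepsilon>0$ and an integer $m\ge1$ with $2Be^{-\rho mh}\le\varepsilon/2$. In the sequential version prescribe fixed actions after the first $m$ periods. Going backwards, choose at each earlier node an action which comes within $\varepsilon/(2m)$ of the supremum of the mover's payoff, given the later choices. A deviator gains at most $\varepsilon/2$ from the tail and at most $\varepsilon/(2m)$ from each of his first $m$ moves, so the profile is $\varepsilon$-perfect. The sets $\widehat G_k(x)$ are therefore nonempty, compact and decreasing, and both claims follow. ∎

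Define $\widehat D_i(x)=\min\{w_i:w\in\widehat G(x)\}$. This function is bounded and lower semicontinuous.

**Lemma 3.2** *Let $(x,w)\in\widehat G$.*

*(i) There is $\mu\in\mathcal I(x;\widehat D)$ with $J(x,\mu)=w$.*

*(ii) For every $i$ and $a\in C_i$ there is a plan $\mu$, concentrated on $\{c_i=a\}$, such that*

$$w_i\ge\int_0^te^{-\rho s}u_i(x(s),\mu_s)\,ds+e^{-\rho t}\widehat D_i(x(t))\qquad\forall t\ge0. \tag{3}$$

**Proof.** Take $(1/k)$-perfect profiles with periods $h_k\le1/k$, initial states $x^k\to x$ and payoffs $w^k\to w$. Given $t$, put $t_k=h_k\lfloor t/h_k\rfloor$. After any history ending at $t_k$, the continuation profile is $(e^{\rho t}/k)$-perfect from the state reached. Hence every cluster point of pairs (state, continuation payoff) at such histories belongs to $\widehat G$.

For (i), let $\mu$ be a subsequential limit of the plays. Then $J(x,\mu)=w$ and $(x(t),w(t))\in\widehat G$ for every $t$, which implies (2) for $\widehat D$.

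For (ii), let $\mu$ be a subsequential limit of the plays obtained when player $i$ always chooses $a$. For fixed $t$, he can choose $a$ until $t_k$ and then return to his strategy. This gives him at most $w_i^k+1/k$. Along a further subsequence, the continuation payoffs at $t_k$ converge to a point of $\widehat G(x(t))$. Passing to the limit gives (3). ∎

**Proposition 3.3** *$\widehat D$ is credible and $\widehat G\subset G_{\widehat D}$.*

**Proof.** Lemma 3.2 (i) gives the inclusion and (C2). Let $\widehat D_i-\varphi$ have a local minimum, equal to $0$, at $x$. Apply (3) with $w_i=\widehat D_i(x)$. For small $t$ we may replace $\widehat D_i$ by $\varphi$. Subtracting $\varphi(x)$, dividing by $t$ and letting $t\to0$, we obtain

$$\rho\widehat D_i(x)\ge\min_{c_{-i}}\{\langle\nabla\varphi(x),f(x,a,c_{-i})\rangle+u_i(x,a,c_{-i})\}.$$

Since $a$ is arbitrary, Assumption 2.2 (i) yields (C1). ∎

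## 4 The Isaacs Inequalities and the Construction of Equilibria

We take $z=(x,w)\in Z=A\times\mathbb R^N$ as the state and regard $w$ as a promised payoff. Its dynamics are

$$\dot z=F(z,c),\qquad F(z,c)=(f(x,c),\ \rho w-u(x,c)).$$

The field $F$ is Lipschitz in $z$ with constant $\Lambda=\rho+2L$. For $\nu=(p,q)\in\mathbb R^n\times\mathbb R^N$ put

$$\mathcal H_0(z,\nu)=\min_c\langle\nu,F(z,c)\rangle,\qquad \mathcal H_i(z,\nu)=\min_{c_{-i}}\max_{c_i}\langle\nu,F(z,c)\rangle.$$

Let $\mathcal N_0=\mathbb R^{n+N}$ and $\mathcal N_i=\{(p,q_ie_i):p\in\mathbb R^n,\ q_i\le0\}$, where $e_i$ is the $i$-th unit vector of $\mathbb R^N$. Given a credible $D$, consider the closed sets

$$K_0=G_D,\qquad K_i=\{(x,w)\in Z:w_i\ge D_i(x)\}\supset K_0,$$

and put $d_i(z)=\operatorname{dist}(z,K_i)^2$. Note that $d_i\le d_0$.

**Lemma 4.1** *Let $D$ be credible, $0\le i\le N$ and $z\in Z$. Let $\bar z$ be a point of $K_i$ nearest to $z$. Then $\nu=z-\bar z\in\mathcal N_i$ and $\mathcal H_i(\bar z,\nu)\le0$.*

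**Proof.** Let $i=0$. Some plan generates a solution $z(t)\in K_0$ with $z(0)=\bar z$. From $|z-z(t)|\ge|\nu|$ we get $2\langle\nu,z(t)-\bar z\rangle\le|z(t)-\bar z|^2=O(t^2)$. The left side is at least $2t\mathcal H_0(\bar z,\nu)-O(t^2)$, which gives the claim.

Let $i\ge1$, and extend $D_i$ by $+\infty$ outside $A$. The set $K_i$ is a cylinder over the epigraph of $D_i$, so $\nu=(p,q_ie_i)$ with $q_i\le0$. Let $y$ be the state component of $\bar z$.

We use two facts about a lower semicontinuous function and a proximal normal $(p,q_i)$ to its epigraph at the point of the graph over $y$ ([Rockafellar and Wets, 1998], Proposition 8.5 and Theorem 8.9). If $q_i<0$, then $p/|q_i|$ is the gradient of a $C^1$ function touching it from below at $y$. If $q_i=0$, there are such gradients $p_k$ at points $y_k\to y$, and numbers $\lambda_k\downarrow0$, with $\lambda_kp_k\to p$.

If $q_i<0$, the nearest point lies on the graph, and (C1) gives

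$$\mathcal H_i(\bar z,\nu)=|q_i|\,[H_i(y,p/|q_i|)-\rho D_i(y)]\le0.$$

If $q_i=0$, then $(p,0)$ is also a proximal normal at $(y,D_i(y))$, since lowering a point cannot bring it closer to an epigraph. Multiply $H_i(y_k,p_k)\le\rho D_i(y_k)$ by $\lambda_k$ and let $k\to\infty$. We obtain $\min_{c_{-i}}\max_{c_i}\langle p,f(y,c)\rangle\le0$, as required. ∎

The next lemma turns a bound on one player's promise into a full vector of promises.

**Lemma 4.2** *Let $D$ be credible. For every $(x,w)\in Z$ and $i\ge1$ there is $w'$ with $w'_i\le w_i$ and $d_0(x,w')\le d_i(x,w)$.*

**Proof.** Let $(y,s)$ be a point of $K_i$ nearest to $(x,w)$. By (C2) there is $(y,v)\in K_0$ with $v_i=D_i(y)\le s_i$. Take $w'=v+(w_i-s_i)e_i$. ∎

We shall use the sets $K_i$ of one game to build equilibria of another game with the same $A$, $N$ and $\rho$. Let $\gamma\in\mathbb R$, $\sigma\ge0$ and $0<r\le1$. We say that a game *aims at $D$ with parameters $(\gamma,\sigma,r)$* if its Hamiltonians satisfy

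$$\mathcal H_i(z,z-\bar z)\le\gamma|z-\bar z|^2+\sigma \tag{4}$$

whenever $0\le i\le N$, $z\in Z$, $\bar z$ is a point of $K_i$ nearest to $z$, and $|z-\bar z|\le r$. In the next two statements $D$ is credible for some game, while $F$, $\mathcal H_i$ and $P_h^\varepsilon$ refer to the game which aims at it. We denote by $z^c$ the solution at time $h$ of $\dot z=F(z,c)$ starting from $z$.

**Lemma 4.3** *Suppose that a game aims at $D$ with parameters $(\gamma,\sigma,r)$. There is a constant $M$ such that, if $h\le1/8$ and $d_0(z)\le r^2$, then some $c\in C$ satisfies*

$$\max\Big\{d_0(z^c),\ \sup_{i\ge1,\ a\in C_i}d_i\big(z^{(a,c_{-i})}\big)\Big\}\le(1+2\gamma h)d_0(z)+2\sigma h+Mh^{4/3}. \tag{5}$$

**Proof.** The promises involved are bounded. Hence $F$ is bounded, the $\mathcal H_i$ are Lipschitz in both arguments, and all the terms $O(\cdot)$ below are uniform in $z$ and in the actions. For $|z-\zeta|\le1$ and $c'\in C$ we have

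$$|z^{c'}-\zeta|^2=|z-\zeta|^2+2h\langle z-\zeta,F(z,c')\rangle+O(h^2). \tag{6}$$

In particular $d_i(z^{c'})\le d_i(z)+M_1h$ for a constant $M_1>0$. Put $M_2=M_1+2|\gamma|$, and call player $i$ *critical* if $d_i(z)>d_0(z)-M_2h$. If $i$ is not critical, then for every $c'$

$$d_i(z^{c'})\le d_0(z)-2|\gamma|h\le(1+2\gamma h)d_0(z).$$

So only compliance and the deviations of critical players need attention.

Let $\bar z$ be a point of $K_0$ nearest to $z$. Put $\nu=z-\bar z=(p,q)$, $\nu^i=(p,q_ie_i)$ and $\theta=h^{1/3}$. The point $z^i=z-\nu^i$ has the same state and the same $i$-th promise as $\bar z$, so it belongs to $K_i$. If $i$ is critical, then $|\nu^i|^2\ge d_i(z)>|\nu|^2-M_2h$, that is,

$$|\nu-\nu^i|^2=\sum_{j\ne i}q_j^2<M_2h. \tag{7}$$

We claim that every critical $i$ satisfies

$$\mathcal H_i(z,\nu)\le\gamma|\nu|^2+\sigma+O(\theta). \tag{8}$$

The point $\xi=(1-\theta)z+\theta z^i$ lies in $Z$, because $A$ is convex. Let $\zeta$ be a point of $K_i$ nearest to $\xi$. Then $|\xi-\zeta|\le(1-\theta)|\nu^i|\le r$. Inserting this bound in the identity

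$$|\xi-\zeta|^2=(1-\theta)|z-\zeta|^2+\theta|z^i-\zeta|^2-\theta(1-\theta)|\nu^i|^2,$$

we find

$$\theta|z^i-\zeta|^2\le(1-\theta)\big(|\nu^i|^2-|z-\zeta|^2\big)\le d_0(z)-d_i(z)<M_2\theta^3.$$

Together with (7) this gives $\xi-\zeta=\nu+O(\theta)$. Also $\xi=z+O(\theta)$. Thus (4) at $\xi$ implies (8).

We now choose $c$.

- If nobody is critical, let $c$ attain $\mathcal H_0(z,\nu)$.
- If only $i$ is critical, let $c_{-i}$ attain the minimum in $\mathcal H_i(z,\nu)$, and let $c_i$ be arbitrary.
- If at least two players are critical, let $c$ be given by Assumption 2.2 (ii) at $(x,p)$, where $x$ is the state component of $z$.

In the last case (7), applied to two players, gives $|q|=O(\theta)$. Hence for every $i$

$$\max_a\langle\nu,F(z,a,c_{-i})\rangle\le\mathcal H_i(z,(p,0))+O(\theta)\le\mathcal H_i(z,\nu)+O(\theta).$$

In all three cases, (4) or (8) shows that $\langle\nu,F(z,c')\rangle\le\gamma|\nu|^2+\sigma+O(\theta)$ when $c'=c$, and also when $c'$ differs from $c$ only in the action of one critical player. For these $c'$ we have $d_i(z^{c'})\le d_0(z^{c'})\le|z^{c'}-\bar z|^2$, and (6) gives (5). ∎

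**Proposition 4.4** *Suppose that a game aims at $D$ with parameters $(\gamma,\sigma,r)$.*

*(i) If $\gamma<0$ and $\sigma<|\gamma|r^2$, there is $h_0>0$ such that $G_D(x)\subset P_h(x)$ for all $x\in A$ and $h\le h_0$.*

*(ii) If $\sigma=0$, then for every $\varepsilon>0$ there is $h_0>0$ such that each point of $G_D(x)$ is within $\varepsilon$ of $P_h^\varepsilon(x)$, for all $x\in A$ and $h\le h_0$.*

**Proof.** Let $h\le1/8$ and $1+2\gamma h\ge0$. Define

$$b_0=0,\qquad b_{k+1}=(1+2\gamma h)b_k+2\sigma h+Mh^{4/3}.$$

To each history of length $k$ we attach a point $z$, consisting of the current state and a promise, with $d_0(z)\le b_k$. To the empty history we attach the given point of $G_D$. As long as $b_k\le r^2$, we prescribe the profile $c$ of Lemma 4.3 and update $z$ according to the profile $c'$ actually played:

- if $c'=c$, we pass to $z^c$;
- if only player $i$ deviates, we apply Lemma 4.2 to $z^{c'}$ and $i$;
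- otherwise we take any point of $G_D$ over the new state.

By (5) the bound on $d_0$ is preserved.

If $z=(x,w)$ and $z^{c'}=(x',w')$, the equation for the promise gives

$$w=\int_0^he^{-\rho s}u(x(s),c')\,ds+e^{-\rho h}w'.$$

Lemma 4.2 does not raise the deviator's promise. Consider a play on which all players other than $i$ comply from period $k$ on, and let $w^k,w^{k+1},\dots$ be its promises. Then for $m\ge k$

$$e^{-\rho kh}w_i^k\ge\int_{kh}^{mh}e^{-\rho s}u_i(x(s),c(s))\,ds+e^{-\rho mh}w_i^m, \tag{9}$$

with equality if $i$ complies too. Let $B'$ bound the norms of all payoff vectors and of all promises with $d_0\le1$.

In case (i), $b_k\le(2\sigma+Mh^{1/3})/(2|\gamma|)\le r^2$ for all $k$ if $h$ is small. The construction never stops, and we let $m\to\infty$ in (9). After every history, compliance pays exactly the promise and no deviation pays more.

In case (ii), fix $T>0$ with $4B'e^{-\rho T}\le\varepsilon$ and let $m=\lceil T/h\rceil$. Then $\max_{k\le m}b_k=O(h^{1/3})$, so for small $h$ the construction lasts $m$ periods. Prescribe fixed actions afterwards. Replacing the last term of (9) by the payoff actually received after time $mh$ causes an error of norm at most $2B'e^{-\rho T}\le\varepsilon/2$. Hence the profile is $\varepsilon$-perfect and its payoff is within $\varepsilon$ of the initial promise. ∎

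**Theorem 4.5** *Let Assumptions 2.1 and 2.2 hold. There is a credible $D^*$ such that $D^*\le D$ for every credible $D$. The set*

$$W(x)=\{J(x,\mu):\mu\in\mathcal I(x;D^*)\}$$

*is nonempty and compact, and has the following properties.*

*(i) $W(x)=\widehat G(x)$. In particular, given $\alpha>0$, every point of $P_h^\varepsilon(x)$ is within $\alpha$ of $W(x)$ when $h$ and $\varepsilon\ge0$ are small enough.*

*(ii) For every $\varepsilon>0$ and all small $h$, every point of $W(x)$ is within $\varepsilon$ of $P_h^\varepsilon(x)$.*

**Proof.** Let $D$ be credible. By Lemma 4.1 and the Lipschitz continuity of $F$, the game aims at $D$ with parameters $(\Lambda,0,1)$. Proposition 4.4 (ii) gives $G_D\subset\widehat G$, and then (C2) gives $\widehat D\le D$. By Proposition 3.3 we may take $D^*=\widehat D$, and $G_{D^*}=\widehat G$. The remaining claims follow from Lemma 3.1 and Proposition 4.4 (ii). ∎

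The function $D^*$ can be obtained from the data by solving a sequence of incentive constrained problems.

**Proposition 4.6** *Let $D_i^0=-B$. Let $D_i^{k+1}$ be the least lower semicontinuous supersolution, in the sense of (C1), lying above*

$$m_i^k(x)=\min\{J_i(x,\mu):\mu\in\mathcal I(x;D^k)\}.$$

*Then $D^k$ increases pointwise to $D^*$.*

**Proof.** Suppose that $D^k\le D^*$. Then $m_i^k$ is well defined and lower semicontinuous, and $D_i^k\le m_i^k\le D_i^*$. For uniformly bounded families, lower semicontinuous envelopes of infima of supersolutions, and increasing limits of supersolutions, are supersolutions ([Crandall et al., 1992], Sections 4 and 6). So $D^{k+1}$ exists, $D^k\le D^{k+1}\le D^*$, and the limit $D^\infty$ satisfies (C1).

A cluster point of plans attaining $m_i^k(x)$ belongs to every $\mathcal I(x;D^j)$, hence to $\mathcal I(x;D^\infty)$. It pays player $i$ at most $D_i^\infty(x)$, and by (2) exactly this amount. Thus $D^\infty$ is credible, and so $D^\infty=D^*$. ∎

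## 5 Exact Equilibria

By Theorem 4.5, limits of exact equilibrium payoffs lie in $W(x)$. We now study the converse. We write $P_h(x;\Gamma)$ and $W(x;\Gamma)$ when several games are involved, and we treat two cases together. For $\nu=(p,q)$:

- in **Case I**, $A=\mathbb R^n$, and we put $[\nu]=|\nu|$;
- in **Case II**, the games are dissipative, and we put $[\nu]=|q|$.

### 5.1 Comparison of two games

**Proposition 5.1** *Given $\delta>0$, there is $\sigma>0$, depending only on $\delta$, $\rho$, $L$ and, in Case II, $\kappa$, with the following property. Let $\Gamma$ and $\Gamma'$ have the same $A$, $N$ and $\rho$, and let $L$ and $\kappa$ be the constants of $\Gamma'$. Suppose that their Hamiltonians satisfy*

$$\mathcal H'_i(z,\nu)\le\mathcal H_i(z,\nu)-\delta[\nu]+\sigma \tag{10}$$

*for $0\le i\le N$, $z\in Z$ and $\nu\in\mathcal N_i$ with $|\nu|\le1$. Then there is $h_0>0$ such that*

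$$W(x;\Gamma)\subset P_h(x;\Gamma')\qquad\forall x\in A,\ h\le h_0.$$

*Consequently $W(x;\Gamma)\subset W(x;\Gamma')$.*

**Proof.** Let $r=\min\{1,\delta/(\Lambda+1)\}$. Let $\gamma=-1$ in Case I and $\gamma=-\min\{1,\kappa\}$ in Case II, and put $\sigma=|\gamma|r^2/2$. Form the sets $K_i$ from the function $D^*$ of $\Gamma$. Let $z$ and $\bar z$ be as in (4), and $\nu=z-\bar z$. Lemma 4.1 and (10) give

$$\mathcal H'_i(z,\nu)\le\sigma-\delta[\nu]+\max_c\langle\nu,F'(z,c)-F'(\bar z,c)\rangle.$$

The last term is at most $\Lambda|\nu|^2$ in Case I, and at most $-\kappa|p|^2+\Lambda|q||\nu|$ in Case II. Since $\delta\ge(\Lambda+1)|\nu|$, in both cases the right side is at most $\sigma+\gamma|\nu|^2$. So Proposition 4.4 (i) applies. The last assertion follows from Theorem 4.5 (i) for $\Gamma'$. ∎

**Lemma 5.2** *For every game $\Gamma$ there is a function $\omega$, with $\omega(\beta)\to0$ as $\beta\to0$, such that the following holds. Let $\Gamma'$ differ from $\Gamma$ only in $(f,u)$, by at most $\beta$ in the uniform norm. If $2\omega(\beta)<1/k$ and $h\le1/k$, then all points of $P_h(x;\Gamma')$ and of $W(x;\Gamma')$ are within $\omega(\beta)$ of the set $\widehat G_k(x)$ of $\Gamma$.*

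**Proof.** By Gronwall's lemma, the two trajectories generated by the same play differ by at most $\beta te^{Lt}$. The payoffs therefore differ by at most

$$\omega(\beta)=\frac\beta\rho+\int_0^{+\infty}e^{-\rho t}\min\{L\beta te^{Lt},2\rho B\}\,dt.$$

The two games have the same strategies, so an $\varepsilon$-perfect profile of $\Gamma'$ is $(\varepsilon+2\omega(\beta))$-perfect in $\Gamma$. This proves the claim for $P_h^\varepsilon(x;\Gamma')$ with $\varepsilon\ge0$ small. Theorem 4.5 (ii) extends it to $W(x;\Gamma')$. ∎

### 5.2 Generic games

Let $X$ be the Banach space of $N$-tuples $g=(g_1,\dots,g_N)$ of continuous functions $g_k:C_k\to Y$, with norm $\sum_k\sup|g_k|$. Here $Y=\mathbb R^n\times\mathbb R^N$ in Case I and $Y=\{0\}\times\mathbb R^N$ in Case II. Let $\Gamma^g$ be obtained by adding $\sum_kg_k(c_k)$ to $(f,u)$. The perturbation does not depend on the state, and in Case II it affects only the payoffs.

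**Theorem 5.3** *Let $\Gamma$ be a separable game whose action sets have no isolated points. Suppose that either $N\ge3$ and $A=\mathbb R^n$ (Case I), or $\Gamma$ is dissipative (Case II). Let $\lambda$ be any Borel probability measure on $A$. Then for every $g$ in a residual subset of $X$:*

*(i) for all small $h$, the game $\Gamma^g$ has a pure subgame perfect equilibrium from every initial state;*

*(ii) $P_h(x;\Gamma^g)\to W(x;\Gamma^g)$ as $h\to0$, for $\lambda$-almost every $x$.*

**Proof.** Every $\Gamma^g$ is a separable game with the same $L$ and $\kappa$. For $m\ge1$, let $X_m$ be the set of those $g$ for which there are $h_0>0$ and a Borel set $A_m$, with $\lambda(A\setminus A_m)\le2^{-m}$, such that for $h\le h_0$

$$P_h(x;\Gamma^g)\ne\emptyset\ \text{ on }A,\qquad d_H\big(P_h(x;\Gamma^g),W(x;\Gamma^g)\big)\le1/m\ \text{ on }A_m.$$

By the Borel–Cantelli lemma, every $g\in\bigcap_mX_m$ satisfies (i) and (ii). It is therefore enough to show that every open ball $U\subset X$ contains a nonempty open subset of $X_m$. Let $g^0$ be the center of $U$, and let $W^0$ and $\widehat G_k$ refer to $\Gamma^{g^0}$.

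*Step 1: the upper bound.* For fixed $w$, the distances from $w$ to $\widehat G_k(x)$ and to $W^0(x)$ are lower semicontinuous in $x$. The Hausdorff distance between these sets is the supremum, over rational $w$, of the absolute difference of the two distances. So it is a Borel function of $x$, and by Lemma 3.1 and Theorem 4.5 it decreases to $0$ as $k\to\infty$. Choose $k$ and $A_m$, with $\lambda(A\setminus A_m)\le2^{-m}$, so that it is at most $1/(2m)$ on $A_m$.

By Lemma 5.2 we can shrink $U$ so that all points of $P_h(x;\Gamma^g)$ and of $W(x;\Gamma^g)$ are within $1/m$ of $W^0(x)$, whenever $g\in U$, $x\in A_m$ and $h\le1/k$.

*Step 2: a perturbation satisfying (10).* In Case I let $Q_j=[-1,1]^{n+N}$. In Case II let $Q_j=\{0\}\times\{v\in[-1,1]^N:v_j=0\}$. For $\nu=(p,q)$, consider the linear form $\ell_\nu(a,v)=\langle p,a\rangle-\langle q,v\rangle$. Its extreme values on $Q_j$ are $\pm s_j(\nu)$, where $s_j(\nu)$ is the $\ell^1$ norm of $\nu$ in Case I, and $s_j(\nu)=\sum_{l\ne j}|q_l|$ in Case II. In both cases

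$$\sum_js_j(\nu)\ge[\nu]\ \text{ on }\mathcal N_0,\qquad\sum_{j\ne i}s_j(\nu)-s_i(\nu)\ge[\nu]\ \text{ on }\mathcal N_i. \tag{11}$$

In Case I the second inequality uses $N\ge3$. In Case II it uses the fact that $s_i=0$ on $\mathcal N_i$.

Take $\delta>0$ with $\delta N\sqrt{n+N}$ smaller than the radius of $U$, and let $\sigma$ be given by Proposition 5.1. Write the data of $\Gamma^{g^0}$ as $\sum_j\psi^j(x,c_j)$. Choose $\beta>0$ so that each $\psi^j$ changes by at most $\sigma/(2N)$ when $c_j$ moves by at most $\beta$.

Since $C_j$ has no isolated points, it contains pairwise disjoint finite $\beta$-dense sets, one for each vertex of $Q_j$. By Tietze's theorem there is a continuous $\phi_j:C_j\to Q_j$ which equals each vertex on the corresponding set. Put $g^1=g^0+\delta\phi\in U$. For $|\nu|\le1$,

$$\min_{c_j}\ell_\nu(\psi^j+\delta\phi_j)\le\min_{c_j}\ell_\nu(\psi^j)-\delta s_j(\nu)+\frac{\sigma}{2N},$$

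$$\max_{c_j}\ell_\nu(\psi^j+\delta\phi_j)\le\max_{c_j}\ell_\nu(\psi^j)+\delta s_j(\nu).$$

For the first inequality, move a minimizer of $\ell_\nu(\psi^j)$ by at most $\beta$ to a point where $\phi_j$ is a minimizing vertex.

By separability, $\mathcal H_0$ is $\rho\langle q,w\rangle$ plus the sum of the $N$ minima. The same holds for $\mathcal H_i$, with the $i$-th minimum replaced by the maximum. By (11), the pair $\Gamma^{g^0}$, $\Gamma^{g^1}$ satisfies (10) with $\sigma/2$ in place of $\sigma$. Hence (10) holds for the pair $\Gamma^{g^0}$, $\Gamma^g$ whenever $g$ is within $\sigma/2$ of $g^1$.

*Step 3: conclusion.* Let $g\in U$ be at distance less than $\sigma/2$ from $g^1$. By Proposition 5.1, for small $h$ both $P_h(x;\Gamma^g)$ and $W(x;\Gamma^g)$ contain the nonempty set $W^0(x)$, for every $x$. By Step 1, their Hausdorff distance is then at most $1/m$ on $A_m$. Thus $g\in X_m$. ∎

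### 5.3 One parameter families

Here we need neither separability nor a continuum of actions. Let $\widetilde\Gamma$ be a second game with the same $A$, $N$ and $\rho$, with actions $b=(b_1,\dots,b_N)$ and data $(\tilde f,\tilde u)$. In Case II we require only $\Gamma$ to be dissipative, and we take $\tilde f=0$.

For $\eta\ge0$, let $\Gamma_\eta$ be the game in which player $i$ chooses $(c_i,b_i)$ and the data are

$$f(x,c)+\eta\tilde f(x,b),\qquad u(x,c)+\eta\tilde u(x,b).$$

It satisfies Assumptions 2.1 and 2.2. The idea of pooling the incentive constraints of two games goes back to [Bernheim and Whinston, 1990].

Let $S_0(x,\nu)$ be the minimum over $b$ of $\langle p,\tilde f(x,b)\rangle-\langle q,\tilde u(x,b)\rangle$. Let $S_i(x,\nu)$ be the $\min_{b_{-i}}\max_{b_i}$ of the same expression. We call $\widetilde\Gamma$ *rich* if, for some $\delta>0$,

$$S_i(x,\nu)\le-\delta[\nu]\qquad\forall x\in A,\ \nu\in\mathcal N_i,\ 0\le i\le N.$$

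**Theorem 5.4** *In Case I or Case II, let $\widetilde\Gamma$ be rich.*

*(i) If $0\le\eta'<\eta$, there is $h_0>0$ such that $W(x;\Gamma_{\eta'})\subset P_h(x;\Gamma_\eta)$ for all $x\in A$ and $h\le h_0$.*

*(ii) For each $x$, $P_h(x;\Gamma_\eta)\to W(x;\Gamma_\eta)$ as $h\to0$, for all but countably many $\eta>0$.*

*(iii) For each $x$,*

$$\lim_{\eta\downarrow0}\ \limsup_{h\downarrow0}\ d_H\big(P_h(x;\Gamma_\eta),W(x;\Gamma)\big)=0.$$

**Proof.** The Hamiltonians of $\Gamma_\eta$ are $\mathcal H_i+\eta S_i$. Hence (i) follows from Proposition 5.1, which also shows that $W(x;\Gamma_\eta)$ increases with $\eta$.

For each rational $w$, the function $\eta\mapsto\operatorname{dist}(w,W(x;\Gamma_\eta))$ is monotone. Outside a countable set of $\eta$, all these functions are continuous. At such an $\eta$ we have $W(x;\Gamma_{\eta'})\to W(x;\Gamma_\eta)$ as $\eta'\uparrow\eta$, because distance functions are $1$-Lipschitz and $W(x;\Gamma_\eta)$ is compact. Now (i) and Theorem 4.5 (i) give (ii).

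Finally, $W(x;\Gamma_0)=W(x;\Gamma)$, since the actions $b$ have no effect in $\Gamma_0$. By (i) with $\eta'=0$, this set is contained in $P_h(x;\Gamma_\eta)$ for small $h$. Lemmas 5.2 and 3.1, applied to $\Gamma_0$, give the opposite estimate in (iii). ∎

**Remark 5.5** 1. In Case II, let $\widetilde\Gamma$ be a repeated game satisfying Assumption 2.2 (i). It is rich exactly when $0$ is interior to its feasible set and every pure minmax payoff is negative. Up to a normalization of payoffs, this is the full dimensionality condition of [Fudenberg and Maskin, 1986]. The prisoner's dilemma $\tilde u_i=2b_j-b_i-\frac12$, $b\in\{0,1\}^2$, is an example.

2. In Case I, let $N\ge3$, let each $b_i$ range over the unit ball of $\mathbb R^{n+N}$, and put $(\tilde f,\tilde u)=\sum_ib_i$. Then $S_0=-N|\nu|$ and $S_i=-(N-2)|\nu|$, so this game is rich.

3. If the $C_i$ are singletons, no second game is being added. The parameter $\eta$ then measures the strength of the players' actions relative to the uncontrolled drift and payoffs. ∎

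### 5.4 The second best

Call a game *symmetric* if the action sets coincide and a permutation of the players' actions leaves $f$ unchanged and permutes the $u_i$ accordingly. The next result identifies the outside option for which the single constraint problem of [Barucci, Gozzi and Święch, 1998], with relaxed controls, describes the best equilibrium.

**Corollary 5.6** *In a symmetric game all components of $D^*$ are equal to one function $\bar D$. Let $\bar w=N^{-1}\sum_iw_i$. Then*

$$\max_{w\in W(x)}\bar w=V(x):=\max\{\bar w(0):\mu\text{ is a plan from }x,\ \ \bar w(t)\ge\bar D(x(t))\ \ \forall t\ge0\}.$$

*Whenever $P_h(x)\to W(x)$, the supremum of the average payoff over all exact pure equilibria, symmetric or not, converges to $V(x)$.*

**Proof.** Permuting the components preserves credibility, so the first claim follows from the minimality of $D^*$. Averaging (2) over $i$ shows that the left side is at most $V(x)$.

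Conversely, take a plan which is admissible for $V(x)$, and average each $\mu_t$ over the permutations of the players. The trajectory does not change, and every player's continuation payoff becomes $\bar w(t)$. So the new plan belongs to $\mathcal I(x;D^*)$. The last claim is immediate. ∎

## 6 Examples

### 6.1 Extraction with costly sanctions

Player 1 extracts a decaying resource which player 2 enjoys. Player 2 can impose a sanction which costs both of them the same amount. Let $\rho=1$, $A=[0,8]$, $C_1=[0,1]$, $C_2=[0,6]$, and

$$\dot x=-(1+c_1)x,\qquad u_1=3c_1x-c_2,\qquad u_2=6x-c_2.$$

The game is separable and dissipative. We have $H_1(x,p)=-xp+x(3-p)^+-6$ and $H_2(x,2)=2x$. The minmax values are $(x-6,\,2x)$. The constant profile $c=(1,0)$ is a Markov equilibrium, with values $(x,\,2x)$.

**Proposition 6.1** *In this game $D^*=(D_1,\,2x)$, where*

$$D_1(x)=\begin{cases}-x,&0\le x\le1,\\ x-6+4/\sqrt x,&1\le x\le8.\end{cases}$$

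*The payoff $(0,3x)$ of full restraint, $c\equiv0$, belongs to $W(x)$ if and only if $x\le4$.*

**Proof.** The data are affine in $c$, so we may identify a plan with its mean. An integration by parts gives, for every plan,

$$w_2(t)-2x(t)=\int_t^{+\infty}e^{-(s-t)}\big[2(1-c_1(s))x(s)-c_2(s)\big]\,ds. \tag{12}$$

The function $D_1$ is $C^1$, and $D_1-H_1(x,D_1')$ equals $6-6x$ on $[0,1]$ and $0$ on $[1,8]$. By Remark 2.4, (C1) holds for both players. The plan $c\equiv(1,0)$ gives (C2) for player 2, because $x\ge D_1(x)$.

For player 1 put $\chi=D_1+xD_1'$. It equals $-2x$ on $[0,1]$. On $[1,8]$ it equals $2x-6+2/\sqrt x$, it is increasing, and $x(3-D_1')=\chi+6$. Use the Lipschitz feedback

$$c_1=\frac{\chi^+}{\chi^++6},\qquad c_2=(-\chi)^+.$$

Then $u_1=D_1+(1+c_1)xD_1'$, so $w_1(t)=D_1(x(t))$ for all $t$. Where $c_2>0$ we have $c_1=0$ and $c_2\le\min\{2,2x\}$. Hence (12) gives $w_2(t)\ge2x(t)$. Thus $(D_1,2x)$ is credible, and $D^*\le(D_1,2x)$.

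For the reverse inequality, apply (3) to player 2 with $a=0$ and let $t\to\infty$. By (12) we get $D_2^*\ge2x$. Using (12) again, every plan in $\mathcal I(x;D^*)$ satisfies

$$\int_0^{+\infty}e^{-s}c_2(s)\,ds\le\int_0^{+\infty}2e^{-s}x(s)\,ds\le x.$$

Therefore $D_1^*(x)\ge-x$. For $x>1$, apply (3) to player 1 with $a=1$, up to the time $t=\frac12\log x$ at which the stock reaches $1$. We obtain

$$D_1^*(x)\ge x(1-e^{-3t})-6(1-e^{-t})-e^{-t}=x-6+4/\sqrt x.$$

Finally, for $s=\sqrt x\ge1$ we have $sD_1(x)=(s-2)(s^2+2s-2)$. So $D_1\le0$ exactly on $[0,4]$. Since the stock decreases, the last claim follows. ∎

The three outside options give different answers. Reversion to the Markov equilibrium supports restraint at no positive stock, the minmax supports it for $x\le6$, and $D^*$ supports it for $x\le4$. Player 2 will pay little to protect a small stock. Player 1 can therefore endure the sanctions while he runs the stock down to a level where a prolonged heavy sanction is no longer credible.

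For $x>4$ the payoff $(0,3x)$ is not a limit of equilibrium payoffs. For $x\le4$, Theorem 5.4 (i) makes it an exact equilibrium payoff for small $h$, once the game is linked to the prisoner's dilemma of Remark 5.5 with any positive stakes.

### 6.2 An exceptional game

Let $N=2$, $A=[0,2]$, $C_i=[0,1]$, $\dot x=-x$ and $u_i=(x-1)^+(2c_j-c_i)$. This game satisfies the hypotheses of Theorem 5.3 in Case II. The function $D=0$ is credible, so $W(2)$ contains the positive payoff of full cooperation.

Starting from $x=2$, all payoffs vanish after time $\log2$. Backward induction from that time shows that $P_h(2)=\{0\}$ for every $h$. So the word "residual" in Theorem 5.3 cannot be dropped, and the two limits in Theorem 5.4 (iii) cannot be replaced by setting $\eta=0$.

## 7 Conclusions

Under Assumptions 2.1 and 2.2, the limit of approximate subgame perfection is an incentive compatibility constraint which depends only on the state. Its outside option is the least credible supersolution of the Isaacs equations. The same constraint describes the limit of exact pure equilibria for generic separable games in the two cases of Theorem 5.3, and for all but countably many members of the families of Theorem 5.4.

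We have not settled the generic problem for two players without dissipativity, nor genericity in a smooth topology. We also do not know whether Assumption 2.2 (ii) can be removed. It is used only in the last case of Lemma 4.3.

## References

[Abreu, 1988] Abreu, D. (1988). On the theory of infinitely repeated games with discounting. *Econometrica*, 56:383–396.

[Abreu et al., 1990] Abreu, D., Pearce, D. and Stacchetti, E. (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 58:1041–1063.

[Averboukh, 2015] Averboukh, Y. (2015). Universal Nash equilibrium strategies for differential games. *Journal of Dynamical and Control Systems*, 21:329–350. arXiv:1306.2297.

[Barucci, Gozzi and Święch, 1998] Barucci, E., Gozzi, F. and Święch, A. (1998). Incentive compatibility constraints and dynamic programming in continuous time. Report n. 129, Università di Pisa.

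[Benhabib and Radner, 1992] Benhabib, J. and Radner, R. (1992). The joint exploitation of a productive asset: a game theoretic approach. *Economic Theory*, 2:155–190.

[Bernheim and Whinston, 1990] Bernheim, B.D. and Whinston, M.D. (1990). Multimarket contact and collusive behavior. *RAND Journal of Economics*, 21:1–26.

[Brice et al., 2021] Brice, L., Raskin, J.-F. and van den Bogaard, M. (2021). Subgame-perfect equilibria in mean-payoff games. *Proceedings of CONCUR 2021*.

[Buckdahn et al., 2004] Buckdahn, R., Cardaliaguet, P. and Rainer, C. (2004). Nash equilibrium payoffs for nonzero-sum stochastic differential games. *SIAM J. Control Optim.*, 43:624–642.

[Crandall et al., 1992] Crandall, M.G., Ishii, H. and Lions, P.L. (1992). User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.*, 27:1–67.

[Dutta, 1995] Dutta, P.K. (1995). A folk theorem for stochastic games. *Journal of Economic Theory*, 66:1–32.

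[Flesch and Predtetchinski, 2017] Flesch, J. and Predtetchinski, A. (2017). A characterization of subgame-perfect equilibrium plays in Borel games of perfect information. *Mathematics of Operations Research*, 42:1162–1179.

[Fudenberg and Levine, 1983] Fudenberg, D. and Levine, D. (1983). Subgame-perfect equilibria of finite- and infinite-horizon games. *Journal of Economic Theory*, 31:251–268.

[Fudenberg and Maskin, 1986] Fudenberg, D. and Maskin, E. (1986). The folk theorem in repeated games with discounting or with incomplete information. *Econometrica*, 54:533–554.

[Kononenko, 1976] Kononenko, A.F. (1976). On equilibrium positional strategies in nonantagonistic differential games. *Dokl. Akad. Nauk SSSR*, 231:285–288.

[Krasovskii and Subbotin, 1988] Krasovskii, N.N. and Subbotin, A.I. (1988). *Game-Theoretical Control Problems*. Springer-Verlag, New York.

[Pęski and Wiseman, 2015] Pęski, M. and Wiseman, T. (2015). A folk theorem for stochastic games with infrequent state changes. *Theoretical Economics*, 10:131–173.

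[Rockafellar and Wets, 1998] Rockafellar, R.T. and Wets, R.J.-B. (1998). *Variational Analysis*. Springer-Verlag, Berlin.

[Rustichini, 1992] Rustichini, A. (1992). Second best equilibria for games of joint exploitation of a productive asset. *Economic Theory*, 2:191–196.

[Tolwinski et al., 1986] Tolwinski, B., Haurie, A. and Leitmann, G. (1986). Cooperative equilibria in differential games. *J. Math. Anal. Appl.*, 119:182–202.

[Warga, 1972] Warga, J. (1972). *Optimal Control of Differential and Functional Equations*. Academic Press, New York.
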